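# Outcome Noise Selects Universal Instruments: A Sharp $n^{-1/4}$ Threshold for Two-Stage Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-Stage Machine Learning (2SML; Bruns-Smith, 2025) estimates a nonparametric instrumental variables model using, as instruments, the trees selected while predicting the outcome. This selection never sees the treatment, and the existing guarantee assumes that the selected trees turn out to be adequate. We prove that they are adequate, and that the reason is the noise in the outcome. For any convex-regularized least squares fit over a dictionary, the selected elements approximate *every* fixed function in the span of the dictionary once residual correlations are $o(n^{-1/2})$. This requires no condition on the design or on the signal. For empirical risk minimization with prediction rate $\delta_n$, it happens when $\delta_n=o(n^{-1/4})$. Then 2SML is consistent, and a split-sample version of two-stage least squares attains the homoskedastic efficiency bound even if the reduced form is identically zero. Pooling $O(\log n)$ parallel fits gives estimation error $\sqrt n\,\delta_n^2$, up to logarithms. We prove that no method that learns its instruments from the reduced form can do better in the worst case.

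## 1 Introduction

An applied researcher with many candidate instruments has to decide which ones to use. The standard answer is to keep those that predict the treatment (Belloni et al., 2012). In nonparametric instrumental variables (NPIV) regression this advice is hard to follow, because the instruments must predict every candidate function of the treatment. Machine learning estimators therefore tend to alternate between updating the structural function and updating the instruments (Dikkala et al., 2020; Xu et al., 2020).

Bruns-Smith (2025) proposes a simpler approach, Two-Stage Machine Learning. It predicts the *outcome* from the instruments with a tree ensemble, and uses the individual trees as instruments in one projected regression. The method performs well empirically. Its error bound, however, assumes a condition on the fitted estimator that is close to the desired conclusion. That paper finds that the condition holds for boosted trees and for an undersmoothed Lasso, and fails for a sparse Lasso and for the one-dimensional basis given by the prediction itself. It closes by asking for a theory of the spaces spanned by the selected trees.

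We supply such a theory. The signal in the reduced form cannot be the general explanation: a basis can represent the reduced form exactly and leave the structural function unidentified. The explanation lies in the trees that are selected to fit noise. We prove that the span $V$ of the trees selected in a single fit satisfies, for every function $h$,
$$\mathbb E\,\operatorname{dist}(h,V)^2\ \lesssim\ \sqrt n\,\lambda\,\|h\|_{\mathcal B}\,\|h\|. \tag{1}$$
Here $\lambda$ bounds the correlation between the residual and any tree, and $\|h\|_{\mathcal B}$ is the total weight needed to write $h$ as an ensemble. The function $h$ need not be related to the outcome, and the trees may be arbitrarily correlated.

The idea is short. If the residual is almost uncorrelated with $h$, the Cramér–Rao inequality says that the residual cannot respond much when the outcome is shifted in direction $h$. So the fit must respond. But a stable fit can move, locally, only within the span of the trees it already uses.

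This inequality determines when 2SML works. If the reduced form is fit by empirical risk minimization over a class with prediction rate $\delta_n$, then $\lambda\lesssim\delta_n^2$. The relevant quantity is therefore $\sqrt n\,\delta_n^2$, which vanishes exactly when $\delta_n=o(n^{-1/4})$. We obtain three results.

1. Below this threshold, 2SML is consistent with no assumption on the learned basis. After pooling the trees from $O(\log n)$ parallel fits, its error is of order $\sqrt n\,\delta_n^2$, up to logarithms and a term for the structural class (Theorem 2).
2. Up to logarithms, no procedure that builds its instruments without looking at the treatment improves on this rate in the worst case. Above the threshold, none is uniformly consistent (Theorem 3).
3. In a linear model with homoskedastic errors, instruments selected from the reduced form are asymptotically optimal (Theorem 4).

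Section 2 sets up the problem and reviews earlier work. Section 3 defines the estimator. Section 4 states the general form of (1), and Section 5 applies it to NPIV. Section 6 concludes. Proofs are in the appendices.

## 2 Problem Setup

We observe $n\ge3$ independent copies of $(Y,D,Z)$ satisfying
$$Y=f_0(D)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0,$$
as in Newey and Powell (2003). Covariates are included in both $D$ and $Z$. Write $\mathcal Tf=\mathbb E[f(D)\mid Z]$. The reduced form is $g_0=\mathbb E[Y\mid Z]=\mathcal Tf_0$, and its noise is $\xi=Y-g_0(Z)$. We measure error in the weak metric $\|\mathcal T(\hat f-f_0)\|_Z$, where $\|\cdot\|_Z$ is the $L_2(Z)$ norm.

**Notation.** We identify a function with its vector of sample values. We write $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$, and $P_V$ for the orthogonal projection onto $V\subseteq\mathbb R^n$. The vector $\gamma$ is standard Gaussian. The Kolmogorov width $d_j(\mathcal H)$ of a class $\mathcal H$ is the supremum, over sample points, of
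$$\min_{\dim W\le j}\ \sup_{h\in\mathcal H}\|h-P_Wh\|_n .$$
It is the approximation error of the best $j$-dimensional sieve. We assume that the minimizers below exist and that suprema and selections are measurable.

### 2.1 Previous Guarantees for Learned Instruments

Table 1 compares what existing guarantees require of the instruments, for a class $\mathcal F$ of candidate structural functions.

**Table 1: Requirements on the Instruments**

| Estimator | Instruments learned from | Iterative? | Requirement |
|---|---|---|---|
| Sieve minimum distance (Chen et al., 2023) | Not learned | No | A fixed basis approximates $\mathcal{TF}$ |
| Minimax (Dikkala et al., 2020) | $(Y,D,Z)$ | Yes | The ML class approximates $\mathcal{TF}$ |
| 2SML (Bruns-Smith, 2025) | $(Y,Z)$ | No | A condition on the fitted $\hat f$ and basis |
| 2SML (this paper) | $(Y,Z)$ | No | The ML class approximates $\mathcal{TF}$ |

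**NPIV.** Let $\hat{\mathcal T}\hat f$ be the regression of $\hat f(D)$ on the learned basis. For squared loss, Assumption 5 of Bruns-Smith (2025) is equivalent to
$$\|\mathcal T\hat f-g_0\|_Z\le\|\hat{\mathcal T}\hat f-g_0\|_Z .$$
The left side is the error to be bounded. The condition has to be tested after estimation, as Meunier et al. (2026) also note. Minimax estimators need no such condition and have faster worst-case rates than ours. Theorem 3 shows that this gap is inherent in using only the reduced form. Wang et al. (2022) learn instruments without iteration for kernel structural classes, by predicting random functions of the treatment.

**Features selected by the outcome.** Belloni et al. (2014) show that selecting controls from the outcome equation alone can omit variables needed for inference. For the highly adaptive Lasso, M. van der Laan et al. (2019) argue informally that the selected span eventually approximates any function. L. van der Laan et al. (2023) use conditions of this kind, and verify them for screening under an orthonormal design. Theorem 1 proves such an approximation property for continuous outcomes and arbitrary designs. Its fixed-dimensional precursor is the behavior of the Lasso at penalty $n^{-1/2}$ (Knight and Fu, 2000; Bach, 2008).

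**Techniques.** We use the integration by parts of Stein (1981). It has long been applied to the trace of the Jacobian of a fit, to count degrees of freedom (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012). We apply it to the whole Jacobian. Our pooled fits resemble randomized range finding (Halko et al., 2011) and the resampled Lasso of Bach (2008), who intersects the supports where we take their union.

## 3 Two-Stage Machine Learning over a Dictionary

Let $\mathcal B=-\mathcal B$ be a dictionary of functions from the instrument space to $[-1,1]$. We call its elements *trees*. The main examples are signed leaf indicators and trees with leaf values on a grid. We assume that $\mathcal B$ has at most $N<\infty$ distinct restrictions to any $2n$ points, and put $\ell=\log(nN)$.

Let $\mathcal G$ be the pointwise closed convex hull of $\mathcal B$, and let $\|h\|_{\mathcal B}=\inf\{t>0:h\in t\mathcal G\}$. On a given sample, $\mathcal G$ is a polytope. Let $\mathcal V$ be the finite collection of subspaces of $\mathbb R^n$ spanned by trees.

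> **Algorithm 1 (2SML).**
>
> **Input:** the data, a dictionary $\mathcal B$, a radius $R\ge1$, and a class $\mathcal F$.
>
> **First stage:** compute $\hat g(y)=\operatorname{argmin}_{g\in R\mathcal G}\|y-g\|_n^2$. Write it in any way as $R$ times a convex combination of trees. Let $V$ be the span of the trees with positive weight.
>
> **Second stage:** return $\hat f\in\operatorname{argmin}_{f\in\mathcal F}\|P_V(y-f(D))\|_n^2$.
>
> **Pooled variant:** run the first stage on $y+\zeta_1,\dots,y+\zeta_K$, where the $\zeta_k$ are independent standard Gaussian vectors and $K=\lceil64\log n\rceil$. Let $V$ be the span of all selected trees.

This is the empirical risk minimization form of 2SML, with an unregularized projection and with both stages fit on the same sample. Section 5.4 treats separate samples. The pooled fits run in parallel and never see $D$.

### 3.1 A Brief Preview: Why the Signal Is Not Enough

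Let $Z_0,Z_1$ be independent random signs. Suppose that
$$\mathbb E[D_1\mid Z]=Z_0/2,\qquad \mathbb E[D_2\mid Z]=(Z_0+Z_1)/2,\qquad f_0(D)=D_1 .$$
The basis $\{Z_0\}$ represents the reduced form perfectly, but cannot distinguish $D_1$ from $D_2$. Identification needs $Z_1$, which is a false positive for the reduced form.

With orthogonal columns and standard Gaussian noise, a Lasso with penalty $\lambda$ omits $Z_1$ with probability $\mathbb P(|\mathcal N(0,1)|\le\sqrt n\lambda)$. It therefore succeeds when $\sqrt n\lambda\to0$, by selecting everything. A tree ensemble can select only a vanishing fraction of its dictionary. The question is whether its false positives still cover every direction.

## 4 The Selected Basis Is Universal

This section concerns regression alone, with fixed sample points. A *learner* is an $L$-Lipschitz map $\hat g:\mathbb R^n\to\operatorname{span}\mathcal B$, where $L\ge1$. It is *proximal* if
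$$\hat g(y)=\operatorname*{argmin}_g\ \tfrac12\|y-g\|_n^2+\operatorname{pen}(g)$$
for a closed proper convex penalty. Proximal learners have $L=1$. They include the Lasso, the elastic net, and the first stage of Algorithm 1.

A *selected span* at $y$ is any $V\in\mathcal V$ that contains $\hat g(y)$. The largest residual correlation is
$$\Lambda(y)=\max_{b\in\mathcal B}\langle y-\hat g(y),b\rangle_n .$$
For the Lasso, with $\operatorname{pen}(g)=\lambda\|g\|_{\mathcal B}$, we always have $\Lambda\le\lambda$.

**Theorem 1 (Universality).** *Let $y=\mu+\xi$, where $\mu\in\mathbb R^n$ is arbitrary. Suppose the $\xi_i$ are independent, with finite variances and with absolutely continuous densities $p_i$ whose Fisher informations $\int (p_i')^2/p_i$ are at most $\mathcal I$. Put*
$$\rho=\big(n\,\mathcal I\,\mathbb E[\Lambda(y)^2]\big)^{1/2}.$$
*The following hold for any choice of selected spans.*

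*(a) If the learner is proximal, then for every $h\in\operatorname{span}\mathcal B$,*
$$\mathbb E\|h-P_Vh\|_n^2\le\rho\,\|h\|_{\mathcal B}\|h\|_n .$$

*(b) If the learner is proximal, $\mathcal H\subseteq A\mathcal G$ and $j\ge1$, then with probability at least $1-\eta$,*
$$\|h\|_n\le2\|P_Vh\|_n+3d_j(\mathcal H)+6jA\rho/\eta\qquad\text{for all }h\in\mathcal H .$$

*(c) For any learner, let $V$ be the sum of the selected spans from $K$ independent draws of $y$. With probability at least $1-ne^{-K/(32L^2)}$,*
$$\|h\|_n\le3L\|P_Vh\|_n+8L\rho\|h\|_{\mathcal B}\qquad\text{for all }h\in\operatorname{span}\mathcal B .$$

Part (a) says that trees selected for one prediction task transfer to any other. Parts (b) and (c) give uniform *instrument relevance*: no large function in the class is nearly orthogonal to $V$. Relevance is weaker than uniform approximation, and it is all that IV regression needs.

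The calculation in Section 3.1 shows that (a) is sharp up to a constant. With $j$ orthonormal trees and pure noise, the Lasso misses at least one with probability of order $\min(1,j\sqrt n\lambda)$. This explains the factor $j$ in (b), which pooling removes.

**Remark 1.** The proof uses the finiteness of $\mathcal V$. The line through $\hat g(y)$ varies continuously with $y$, so the theorem does not cover the one-dimensional basis. The theorem also gives nothing for a Lasso with residual correlations much larger than $n^{-1/2}$. These correspond to the two failures reported by Bruns-Smith (2025).

Part (c) extends to boosting with small steps. Forward stagewise boosting starts from zero and repeatedly adds $\nu b$ to the fit, where $b$ is a tree most correlated with the residual. It stops when no correlation exceeds $\lambda>0$.

**Proposition 1 (Boosting).** *Under the noise conditions of Theorem 1, let $V_\nu$ be the span of the trees used by boosting on $K$ independent draws of $y$. Then*
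$$\liminf_{\nu\downarrow0}\ \mathbb P\Big(\|h\|_n\le6\|P_{V_\nu}h\|_n+16\sqrt{n\mathcal I}\,\lambda\|h\|_{\mathcal B}\ \text{ for all }h\in\operatorname{span}\mathcal B\Big)\ge1-ne^{-K/128}.$$

## 5 Theoretical Guarantees for 2SML

### 5.1 First and Second Stage Function Classes

Let $\delta_n\ge n^{-1/2}$ bound the critical radius of the first-stage class, in the sense that for all sample points
$$\mathbb E\sup\{\langle\gamma,g\rangle_n:\ g\in R\mathcal G,\ \|g\|_n\le\delta_n\}\le\delta_n^2. \tag{2}$$
This is the usual rate for predicting the reduced form (Wainwright, 2019). Define
$$\rho_n=\frac{\sqrt n\,\delta_n^2}{R},\qquad \omega_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\gamma_if(x_i)\Big| .$$
For tree ensembles of fixed depth and bounded total weight, $\omega_n$ is of order $n^{-1/2}$ up to logarithms. We call $X$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{tX}\le e^{\sigma^2t^2/2}$ for all $t$.

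**Assumption 1 (Reduced Form).** $\|g_0\|_{\mathcal B}\le R/2$, and $\xi$ is $\sigma$-sub-Gaussian given $Z$.

**Assumption 2 (Continuous Noise).** Given $Z$, the noise has an absolutely continuous density $p$, and the score $-p'(\xi)/p(\xi)$ is $\sigma$-sub-Gaussian.

**Assumption 3 (Structural Class).** $f_0\in\mathcal F$, and $\|f\|_\infty\le1$ for all $f\in\mathcal F$.

**Assumption 4 (Closedness).** For some $A<\infty$ and $\kappa\in[0,1)$, every $h\in\mathcal H:=\mathcal T(\mathcal F-f_0)$ satisfies $\|h\|_{\mathcal B}\le A\|h\|_Z^\kappa$.

Assumption 2 allows heteroskedasticity, and the pooled variant does not need it. Assumption 4 is used only for rates. With $\kappa=0$ it is the closedness condition of Dikkala et al. (2020), and $\kappa>0$ expresses additional smoothing by $\mathcal T$. None of the assumptions involves the learned basis.

**Proposition 2 (First Stage).** *Under Assumptions 1 and 2, conditionally on the instruments,*
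$$\big(n\,\mathbb E[\Lambda^2]\big)^{1/2}\le C\rho_n,\qquad \mathbb E\dim V\le Cn\delta_n^2,$$
*where $C$ depends only on $\sigma$. For each fit of the pooled variant, both bounds hold under Assumption 1 alone.*

Thus, for fixed $R$, a first stage with $\delta_n=o(n^{-1/4})$ selects a span of dimension $o_p(\sqrt n)$ that is nevertheless universal. The only slack required is the factor of two in Assumption 1, which does not change the prediction rate.

### 5.2 Convergence in the Weak Metric

Let $\mathcal S$ be the closure of $\operatorname{span}\mathcal B$ in $L_2(Z)$. If $Z$ is Euclidean and $\mathcal B$ contains the indicators of all boxes, then $\mathcal S=L_2(Z)$.

**Theorem 2 (Convergence of 2SML).** *Let Assumptions 1 and 3 hold.*

*(a) (Consistency.) Let Assumption 2 hold, with the distribution, $\mathcal B$ and $\mathcal F$ fixed and $\mathcal{TF}\subseteq\mathcal S$. If $\rho_n$, $\sqrt\ell\,\delta_n$ and $\omega_n$ tend to zero, then the single-fit estimator satisfies $\|\mathcal T(\hat f-f_0)\|_Z\to_p0$. If also $\mathcal F$ is closed in $L_2(D)$ and $f_0$ is identified within $\mathcal F$, then $\hat f\to_pf_0$ in $L_2(D)$.*

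*(b) (Single fit.) Under Assumptions 2 and 4, with probability at least $1-\eta-2/n$,*
$$\|\mathcal T(\hat f-f_0)\|_Z\le C\Big(\inf_{j\ge1}\{j\rho_n+d_j(\mathcal H)\}+\sqrt\ell\,\delta_n+\omega_n\Big).$$

*(c) (Pooled fits.) Under Assumption 4, with probability at least $1-\eta-2/n$,*
$$\|\mathcal T(\hat f-f_0)\|_Z\le C\Big(\rho_n^{1/(1-\kappa)}+\ell\,\delta_n+\omega_n\Big).$$

*The constant $C$ depends only on $\sigma,A,\kappa,\eta$.*

For $R=1$ and $\kappa=0$, the bound in (c) is at most $C(\ell\sqrt n\,\delta_n^2+\omega_n)$. By (b), a single fit has the same rate when $\mathcal F$ has fixed finite dimension.

Increasing $R$ trades prediction accuracy for instrument relevance. Appendix B.4 shows that, for every $j\ge1$, inequality (2) holds with
$$\delta_n^2=4j/n+R\,d_j(\mathcal B)\sqrt{8\ell/n}. \tag{3}$$
Suppose that Assumption 1 holds with $R=\sqrt j$. Then (c), with $\kappa=0$, gives
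$$\|\mathcal T(\hat f-f_0)\|_Z\le C\ell^{3/2}\Big(d_j(\mathcal B)+\sqrt{j/n}\Big)+C\omega_n .$$
Up to logarithms, this is the usual approximation and estimation bound for the *best* $j$-dimensional sieve for the dictionary. The learner attains it without constructing that sieve.

**Example (Tree Ensembles).** Let $Z\in\mathbb R^p$, and let $\mathcal B$ consist of the signed indicators of boxes that restrict at most $q$ coordinates. These include all leaves of depth-$q$ trees. Fix $p$ and $q$, ignore logarithms, and suppose $\omega_n\lesssim n^{-1/3}$. Appendix B.4 shows that $d_j(\mathcal B)\lesssim j^{-1/2}$ for every design. Taking $j\asymp(R^2n)^{1/3}$ in (3) gives
$$\delta_n\asymp(R/n)^{1/3},\qquad\rho_n\asymp R^{-1/3}n^{-1/6}.$$
The first expression recovers the known rate for such ensembles (Fang et al., 2021). Table 2 lists the consequences of Theorem 2. None of the exponents depends on the dimension or the depth.

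**Table 2: Rates for Tree Ensembles, up to Logarithms**

| Estimator | Smoothing | Radius $R$ | Weak error |
|---|---|---|---|
| Single fit | $\kappa=0$ | $n^{5/8}$ | $n^{-1/8}$ |
| Pooled | $\kappa=0$ | constant | $n^{-1/6}$ |
| Pooled | $\kappa=0$ | $n^{1/4}$ | $n^{-1/4}$ |
| Pooled | $\kappa\ge1/2$ | constant | $n^{-1/3}$ |

In the last row, NPIV is solved at the rate of the reduced form.

### 5.3 A Matching Lower Bound

A *reduced-form procedure with budget $m$* has two steps. The first maps $(Y_i,Z_i)_{i\le n}$ to an object $\Phi$ that can be stored in $m$ bits. The second maps $\Phi$ and $(Y_i,D_i)_{i\le n}$ to a function $\hat f$. Both steps are otherwise arbitrary. Both may use external randomness and an independent sample of $(Y,Z)$ of any size.

This covers 2SML with any learner and tuning, with or without sample splitting, when $\Phi$ is the feature matrix stored to finite precision. In that case $m$ is polynomial in $n$.

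**Theorem 3 (Lower Bound).** *Let $m\ge1$ and $\delta\ge2n^{-1/2}$. There are a dictionary with $N=200m+2$, a one-parameter class $\mathcal F$, and a finite family of distributions with the following properties. Each distribution has injective $\mathcal T$ and satisfies Assumptions 1–4 with $R=\sigma=A=1$ and $\kappa=0$. Moreover, (2) holds with $\delta_n=\delta$, and $\omega_n\le2n^{-1/2}$. Every reduced-form procedure with budget $m$ satisfies, under some distribution in the family,*
$$\mathbb P\left(\|\mathcal T(\hat f-f_0)\|_Z\ge\frac16\min\Big\{1,\frac{\sqrt n\,\delta^2}{\sqrt{8\ell}}\Big\}\right)\ge\frac25 .$$

For polynomial budgets, $\ell=O(\log n)$. Theorems 2(c) and 3 then identify the worst-case cost of learning instruments from the reduced form, up to logarithms:
$$\text{prediction rate }\delta_n\quad\longmapsto\quad\text{NPIV rate }\min\{1,\sqrt n\,\delta_n^2\}.$$
In particular, the rate $\delta_n$ that Bruns-Smith (2025) obtains under Assumption 5 cannot hold in general without a further condition.

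### 5.4 Sample Splitting and Efficient Inference

Now take two independent samples of size $n$, and run the single-fit first stage on the first. Let $\phi=(\phi_1,\dots,\phi_k)^\top$ be selected trees that form a basis of $V$, and let $\Sigma$ be the first-sample average of $\phi\phi^\top$. To prevent extreme extrapolation, we trim points with very high leverage:
$$\tilde\phi=\chi\phi,\qquad\chi(z)=\mathbf 1\{\phi(z)^\top\Sigma^{-1}\phi(z)\le\sqrt n\}.$$
The second stage uses the instruments $\tilde\phi$ on the second sample.

**Theorem 4 (Out-of-Sample Universality and Efficiency).** *Fix the distribution, $\mathcal B$ and $R$. Let Assumptions 1 and 2 hold, and suppose $\ell\sqrt n\,\delta_n^2\to0$.*

*(a) For every $h\in\mathcal S$, $\ \min_\beta\|h-\tilde\phi^\top\beta\|_Z\to_p0$.*

*(b) Theorem 2(a) also holds for the split-sample estimator.*

*(c) Let $f_0=\theta_0^\top\psi(D)$ for a bounded vector $\psi$. Suppose the entries of $\pi=\mathbb E[\psi(D)\mid Z]$ lie in $\mathcal S$ and $\Gamma=\mathbb E[\pi\pi^\top]$ is nonsingular. Then two-stage least squares with instruments $\tilde\phi$ satisfies*
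$$\sqrt n(\hat\theta-\theta_0)=\Gamma^{-1}\frac1{\sqrt n}\sum_i\pi(Z_i)\epsilon_i+o_p(1),$$
*where the sum is over the second sample.*

Swapping the samples and averaging gives the same expansion for all $2n$ observations. If $\mathbb E[\epsilon^2\mid Z]$ is constant, this attains the efficiency bound of Chamberlain (1987). The result includes $\theta_0=0$, where every instrument is selected by fitting pure noise.

## 6 Conclusion

A stable learner that fits past the noise level selects features that approximate every function in its class. This explains how instruments chosen without the treatment can identify a structural function. It also gives their worst-case cost, with a threshold at the familiar prediction rate $n^{-1/4}$.

Three questions remain. Our boosting result is a small-step limit and does not bound the number of trees, so boosting at a fixed learning rate needs a separate analysis. We do not analyze cross-validation, which may remove the slack in Assumption 1 when the reduced form is simple. Finally, our inference result covers finite-dimensional models, and it would be useful to have a sharp counterpart for functionals of a nonparametric $f_0$.

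## A Proofs for Section 4

### A.1 Two Lemmas on the Jacobian

By Rademacher's theorem, a learner has a Jacobian $J(y)$ at almost every $y$, and $\|J\|_{\rm op}\le L$.

**Lemma 1.** *For almost every $y$, the range of $J(y)$ lies in every selected span at $y$.*

*Proof.* Fix $V\in\mathcal V$. The Lipschitz map $(I-P_V)\hat g$ vanishes on $\{y:\hat g(y)\in V\}$. The derivative of a Lipschitz map is zero almost everywhere on its zero set (Evans and Gariepy, 2015, Theorem 3.3). So $(I-P_V)J=0$ almost everywhere on this set. Take the union of the finitely many null sets. □

Let $s_i=-p_i'(\xi_i)/p_i(\xi_i)$. For every Lipschitz $\varphi:\mathbb R^n\to\mathbb R$,
$$\mathbb E\nabla\varphi(y)=\mathbb E[s\,\varphi(y)]. \tag{4}$$
Indeed, as a function of the $i$th coordinate, $\varphi p_i$ is locally absolutely continuous and integrable. Its derivative is integrable by Cauchy–Schwarz, and therefore integrates to zero. Taking $\varphi=1$ shows that the independent variables $s_i$ have mean zero. Hence $\mathbb E(u^\top s)^2\le\mathcal I$ for every Euclidean unit vector $u$.

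**Lemma 2.** *Let $M=I-\mathbb E J^\top$. Then $\|Mh\|_n\le\rho\|h\|_{\mathcal B}$ for all $h\in\operatorname{span}\mathcal B$.*

*Proof.* Let $\varphi(y)=h^\top(y-\hat g(y))$. Then $\nabla\varphi=(I-J^\top)h$ and $|\varphi|\le n\Lambda\|h\|_{\mathcal B}$. By (4), for every Euclidean unit vector $u$,
$$u^\top Mh=\mathbb E[(u^\top s)\varphi]\le\sqrt{\mathcal I}\;n\,(\mathbb E\Lambda^2)^{1/2}\|h\|_{\mathcal B}.$$
Maximize over $u$ and divide by $\sqrt n$. □

### A.2 Proof of Theorem 1

Since $y$ has a density, Lemma 1 holds almost surely. We also use the following consequence of the triangle inequality:
$$\|u\|_n\le c\|P_Vu\|_n\quad\Longrightarrow\quad\|h\|_n\le c\|P_Vh\|_n+(1+c)\|h-u\|_n. \tag{5}$$

**Part (a).** A proximal map is the 1-Lipschitz gradient of a convex function. So $J$ is symmetric and $0\preceq J\preceq I$. Lemma 1 gives $J=P_VJP_V\preceq P_V$, and hence
$$I-P_V\preceq I-J. \tag{6}$$
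Therefore $\mathbb E\|h-P_Vh\|_n^2\le\langle h,Mh\rangle_n$. Now apply Lemma 2.

**Part (b).** Here $M$ is symmetric and positive semidefinite. Let $U$ be the span of its eigenvectors with eigenvalues at most $\eta/(2j)$. By Lemma 2, $\|h-P_Uh\|_n\le2jA\rho/\eta$ for all $h\in\mathcal H$.

Let $W$ have dimension at most $j$ and approximate $\mathcal H$ within $d_j(\mathcal H)$. Put $U'=P_UW$, a nonrandom subspace of $U$ of dimension at most $j$. For $h\in\mathcal H$, the vector $u=P_UP_Wh\in U'$ satisfies
$$\|h-u\|_n\le2jA\rho/\eta+d_j(\mathcal H).$$
The nonnegative variable $\operatorname{tr}(P_{U'}(I-J))$ has mean $\operatorname{tr}(P_{U'}M)\le\eta/2$. So it is at most $1/2$ with probability at least $1-\eta$. On that event, (6) gives $\|u-P_Vu\|_n^2\le\|u\|_n^2/2$ for all $u\in U'$. Apply (5) with $c=2$.

**Part (c).** Let $U$ be the span of the right singular vectors of $M$ with singular values at most $1/2$. By Lemma 2,
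$$\|h-P_Uh\|_n\le2\rho\|h\|_{\mathcal B}.$$
We may assume $U\ne\{0\}$. Let $\Pi$ be the projection onto the range of $J$, so that $J^\top=J^\top\Pi$. For $u\in U$,
$$\tfrac12\|u\|_n\le\|u-Mu\|_n=\|\mathbb EJ^\top u\|_n\le L\big(\mathbb E\|\Pi u\|_n^2\big)^{1/2}.$$
Thus the compression of $\mathbb E\Pi$ to $U$ has smallest eigenvalue at least $1/(4L^2)$.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the following. If $0\preceq X_k\preceq I$ are independent matrices of dimension at most $n$ and $\lambda_{\min}(\sum\mathbb EX_k)\ge t$, then $\lambda_{\min}(\sum X_k)\ge t/2$ with probability at least $1-ne^{-t/8}$.

Apply it to the compressions of the $K$ independent copies $\Pi_k$, with $t=K/(4L^2)$. Lemma 1 gives $\Pi_k\preceq P_V$ for each $k$. So, with the stated probability,
$$\|P_Vu\|_n^2\ge\frac1K\sum_k\|\Pi_ku\|_n^2\ge\frac{\|u\|_n^2}{8L^2}\qquad\text{for all }u\in U.$$
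Apply (5) with $c=3L$ and $u=P_Uh$. □

### A.3 Proof of Proposition 1

Fix a tie-breaking rule and let $\nu\le\lambda$. Each step lowers the squared residual norm by at least $2\nu\lambda-\nu^2\ge\nu\lambda$. So boosting stops within $\|y\|_n^2/(\nu\lambda)$ steps, at a residual $r_\nu(y)$ with $\|r_\nu(y)\|_n\le\|y\|_n$.

Following Freund et al. (2017), view the residual updates as subgradient steps. The objective here is the convex function $r\mapsto\max\{\lambda,\max_b\langle r,b\rangle_n\}$, and we use the zero subgradient after stopping. Subgradients are monotone, so one step increases the squared distance between two runs by at most $4\nu^2$. Hence
$$\|r_\nu(y)-r_\nu(y')\|_n^2\le\|y-y'\|_n^2+\frac{4\nu}\lambda\max\{\|y\|_n^2,\|y'\|_n^2\}.$$

Take any sequence $\nu\downarrow0$. A diagonal argument gives a subsequence along which $r_\nu$ converges on a countable dense set. By the last display, it converges everywhere to a 1-Lipschitz map $r$. Then $\hat g(y)=y-r(y)$ is a learner with $L=2$ and $\Lambda\le\lambda$.

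Fix $y$. The finitely many members of $\mathcal V$ that do not contain $\hat g(y)$ are at positive distance from it. So, eventually along the subsequence, the trees used by boosting span a space containing $\hat g(y)$. The event constructed in the proof of Theorem 1(c) does not depend on the choice of selected spans. On that event the claimed inequality therefore holds eventually. Fatou's lemma gives the probability bound along the subsequence. Since the original sequence was arbitrary, the proposition follows. □

## B Proofs for Section 5

### B.1 Auxiliary Lemmas

Following Liang et al. (2015), define the offset process
$$\Omega(w)=\sup_{g\in2R\mathcal G}\{\langle w,g\rangle_n-\|g\|_n^2\}.$$

**Lemma 3.** *If $w$ has independent $\sigma$-sub-Gaussian coordinates, then $(\mathbb E\,\Omega(w)^2)^{1/2}\le C_\sigma\delta_n^2$.*

*Proof.* Let $S(w)$ be the supremum in (2), with $w$ in place of $\gamma$. For $g\in2R\mathcal G$, the vector $g/\max\{2,\|g\|_n/\delta_n\}$ is feasible in (2). Hence $\langle w,g\rangle_n\le S(w)(2+\|g\|_n/\delta_n)$, and
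$$\Omega(w)\le2S(w)+S(w)^2/(4\delta_n^2).$$
The function $S$ is a seminorm. Symmetrization and tail comparison (Ledoux and Talagrand, 1991, Lemmas 6.3 and 4.6) give $\mathbb ES(w)^4\le C_\sigma\mathbb ES(\gamma)^4$. Also, $S$ is $(\delta_n/\sqrt n)$-Lipschitz in the Euclidean norm, and $\delta_n/\sqrt n\le\delta_n^2$. Gaussian concentration and (2) give $\mathbb ES(\gamma)^4\le C\delta_n^8$. □

**Lemma 4.** *Under Assumptions 1 and 3, with probability at least $1-1/n$, the following holds for all $V\in\mathcal V$. Every minimizer $\hat f$ of the second stage with instruments $V$ satisfies*
$$\|P_V\mathcal T(\hat f-f_0)\|_n\le C_\sigma\Big(\sqrt{\ell\dim V/n}+\omega_n\Big).$$
*The same bound holds for any single subspace that is fixed given the instruments.*

*Proof.* Condition on the instruments and let $e_f=f(D)-\mathcal Tf$. Then $y-f(D)=\xi-e_f-\mathcal T(f-f_0)$. Comparing the objective at $\hat f$ and $f_0$ gives
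$$\|P_V\mathcal T(\hat f-f_0)\|_n\le2\|P_V\xi\|_n+2\sup_f\|P_Ve_f\|_n .$$

Fix a Euclidean unit vector $u$ and let $X_u=\sup_f|u^\top e_f|$. Put $m_i=\lceil nu_i^2\rceil$, so that $\sum m_i\le2n$. By symmetrization and the contraction principle,
$$\mathbb EX_u\le C\,\mathbb E\sup_f\Big|\sum_i\gamma_iu_if(D_i)\Big|\le\frac C{\sqrt n}\,\mathbb E\sup_f\Big|\sum_i\sqrt{m_i}\,\gamma_if(D_i)\Big|\le2C\sqrt n\,\omega_n .$$
For the last step, write $\sqrt{m_i}\gamma_i$ as a sum of $m_i$ independent standard Gaussians. This gives a Gaussian sum over at most $2n$ points, whose expected supremum is at most $2n\omega_n$.

Changing $D_i$ changes $X_u$ by at most $2|u_i|$. McDiarmid's inequality gives $\mathbb P(X_u>\mathbb EX_u+t)\le e^{-t^2/2}$. Also, $u^\top\xi$ is $\sigma$-sub-Gaussian.

There are at most $N^k$ members of $\mathcal V$ of dimension $k$. The unit sphere of each has a $1/2$-net of size at most $5^k$, and $\sqrt n\|P_Vx\|_n\le2\max_u|u^\top x|$ over that net. Take $t=C_\sigma\sqrt{k\ell}$ and a union bound over nets, subspaces and $k\ge1$. □

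**Lemma 5.** *Under Assumption 3,*
$$\mathbb E\sup_{g\in\mathcal G}\{\|g\|_Z^2-2\|g\|_n^2\}\le C\delta_n^2,\qquad \mathbb E\sup_{h\in\mathcal T(\mathcal F-\mathcal F)}\big|\|h\|_Z^2-\|h\|_n^2\big|\le C\omega_n .$$

*Proof.* Let $\mathbb E_n$ and $\mathbb E_n'$ average over the sample and over an independent copy. Let $\varepsilon$ be a vector of random signs. Write
$$\mathbb E_n'g^2-2\mathbb E_ng^2=\tfrac32(\mathbb E_n'-\mathbb E_n)g^2-\tfrac12(\mathbb E_n'+\mathbb E_n)g^2 .$$
By Jensen's inequality and symmetrization, the first expectation is at most $\mathbb E\sup_g\{3\langle\varepsilon,g^2\rangle_n-\|g\|_n^2\}$. The Rademacher contraction inequality remains valid when an arbitrary function of the index is added inside the supremum (Meir and Zhang, 2003). Since $x^2$ is 2-Lipschitz on $[-1,1]$, we obtain the bound $\mathbb E\,\Omega(6\varepsilon)$. Apply Lemma 3.

By symmetrization and contraction, the second expectation is at most $C\,\mathbb E\sup_f|\langle\varepsilon,\mathcal Tf\rangle_n|$. Conditional Jensen bounds this by $C\,\mathbb E\sup_f|\langle\varepsilon,f(D)\rangle_n|\le C'\omega_n$. □

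### B.2 Proof of Proposition 2

Let $\Delta=\hat g-g_0\in2R\mathcal G$. Optimality gives $\langle y-\hat g,g-\hat g\rangle_n\le0$ for all $g\in R\mathcal G$. By Assumption 1 we may take $g=g_0+Rb/2$ for any tree $b$. Therefore
$$0\le\tfrac R2\Lambda\le\langle y-\hat g,\Delta\rangle_n=\langle\xi,\Delta\rangle_n-\|\Delta\|_n^2\le\Omega(\xi). \tag{7}$$
Lemma 3 gives the first claim.

Let $F$ be a face of the polytope $R\mathcal G$. The set of $y$ for which $\hat g(y)$ lies in the relative interior of $F$ is convex. On this set, $\hat g$ is the projection onto the affine hull of $F$. Boundaries of convex sets are null, so $\operatorname{tr}J=\dim F$ at almost every such $y$. Every tree $b$ with positive weight has $Rb\in F$. Hence $\dim V\le1+\operatorname{tr}J$ almost surely. By (4), (7) and Lemma 3,
$$\mathbb E\operatorname{tr}J=n\,\mathbb E\langle s,\Delta\rangle_n\le n\,\mathbb E\big[\langle s+\xi,\Delta\rangle_n-\|\Delta\|_n^2\big]\le n\,\mathbb E\,\Omega(s+\xi)\le Cn\delta_n^2 .$$
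Here $s+\xi$ has independent $2\sigma$-sub-Gaussian coordinates. Since $n\delta_n^2\ge1$, the second claim follows.

For a fit to $y+\zeta$, inequality (7) holds with $\xi+\zeta$ in place of $\xi$. Integrating by parts in $\zeta$ alone gives $\mathbb E\operatorname{tr}J=n\,\mathbb E\langle\zeta,\Delta\rangle_n\le n\,\mathbb E\,\Omega(\xi+2\zeta)$. So Assumption 2 is not needed. □

### B.3 Proof of Theorem 2

Write $\hat h=\mathcal T(\hat f-f_0)$. Lemma 4, Proposition 2 and Markov's inequality show that, with probability at least $1-\eta/3-1/n$,
$$\|P_V\hat h\|_n\le C\big(\sqrt{K\ell}\,\delta_n+\omega_n\big), \tag{8}$$
where $K=1$ for the single fit. We apply Theorem 1 conditionally on the instruments. Under Assumption 2 we have $\mathcal I\le\sigma^2$, so $\rho\le C\rho_n$.

**Part (a).** For every $a>0$, Lemma 5 provides a finite sample on which empirical and population squared distances in $\mathcal H$ differ by at most $a$. The restrictions of $\mathcal H$ to that sample form a bounded subset of Euclidean space. So $\mathcal H$ is totally bounded in $L_2(Z)$. The same argument applies to $\mathcal F$ in $L_2(D)$.

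Fix $a>0$ and a finite $a$-net of $\mathcal H$. Approximate each net point within $a$ by some $h_i\in\operatorname{span}\mathcal B$. Lemma 5 and the law of large numbers give
$$\sup_{h\in\mathcal H}\min_i\|h-h_i\|_n\le2a+o_p(1).$$
Theorem 1(a) gives $\|h_i-P_Vh_i\|_n\to_p0$ for each $i$. Since $a$ is arbitrary, $\sup_{h\in\mathcal H}\|h-P_Vh\|_n\to_p0$. With (8), this gives $\|\hat h\|_n\to_p0$. Lemma 5 then gives $\|\hat h\|_Z\to_p0$.

If $\mathcal F$ is closed, it is compact. Under identification, $\|\mathcal T(f-f_0)\|_Z$ is then bounded away from zero outside each neighborhood of $f_0$. Convergence in $L_2(D)$ follows.

**Part (b).** Since $\|h\|_Z\le2$ on $\mathcal H$, Assumption 4 gives $\mathcal H\subseteq2A\mathcal G$. The first supremum in Lemma 5 is nonnegative. So, by Markov's inequality, with probability at least $1-\eta/3$,
$$\|\hat h\|_Z\le\sqrt2\,\|\hat h\|_n+C\delta_n. \tag{9}$$
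Apply Theorem 1(b) with the best $j$ and failure probability $\eta/3$. Combine it with (8) and (9).

**Part (c).** Condition on the data. Apply Theorem 1(c) with $\mu=y$, noise $\zeta$, and $L=\mathcal I=1$. The failure probability is at most $1/n$. The corresponding $\rho$ depends on the data, and $\mathbb E\rho^2\le C\rho_n^2$ by Proposition 2. So $\rho\le C\rho_n$ with probability at least $1-\eta/3$. Combining this with (8), (9) and Assumption 4 gives
$$\|\hat h\|_Z\le C\rho_n\|\hat h\|_Z^\kappa+C(\ell\delta_n+\omega_n).$$
One of the two terms on the right is at least $\|\hat h\|_Z/2$. The claim follows in either case. □

### B.4 Widths and Tree Ensembles

For (3), we use the projection argument of Dalalyan et al. (2017). Let $W$ be a best $j$-dimensional sieve for $\mathcal B$. Any $g$ that is feasible in (2) satisfies
$$\langle\gamma,g\rangle_n\le\delta_n\|P_W\gamma\|_n+R\max_b\langle\gamma,b-P_Wb\rangle_n .$$
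So the left side of (2) is at most
$$\delta_n\sqrt{j/n}+R\,d_j(\mathcal B)\sqrt{2\ell/n}. \tag{10}$$
Under (3), each term is at most $\delta_n^2/2$.

For boxes, rank the observations along each coordinate, breaking ties arbitrarily. Let $t=\lceil\log_2n\rceil+1$. An interval of ranks is a disjoint union of at most $2t$ dyadic intervals. So a box on $q$ coordinates is a disjoint union of at most $(2t)^q$ dyadic boxes.

Each observation lies in at most $(pt)^q$ dyadic boxes, counting all choices of $q$ coordinates. Hence at most $j$ dyadic boxes have empirical mass at least $(pt)^q/j$. Let $W$ be the span of their indicators. Dropping all lighter pieces from the decomposition of a box gives
$$d_j(\mathcal B)^2\le(2pt^2)^q/j .$$
Finally, $N\le2p^q(2n+1)^{2q}$, so $\ell=O(\log n)$.

### B.5 Proof of Theorem 3

**Construction.** Let $p=100m$ and $a=\min\{1,\sqrt n\delta^2/\sqrt{8\ell}\}$. Let $Z_0,\dots,Z_p$ be independent random signs, and put
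$$\mathcal B=\{\pm Z_0,\pm aZ_1,\dots,\pm aZ_p\},\qquad Y=Z_0/2+\xi,$$
where $\xi$ is standard Gaussian and independent of $(Z,D)$. Let $D\in\{-1,1\}^2$, and let $\mathcal F$ be the segment joining the functions $D_1$ and $D_2$.

Under $P_{1,j}$, the treatments are independent given $Z$, with means $Z_0/2$ and $(Z_0+aZ_j)/2$. Thus $f_0=D_1$. Under $P_{2,j}$, the two treatments exchange roles. Assumptions 1–4 and the bound on $\omega_n$ are immediate. Since $d_1(\mathcal B)\le a$, the bound (10) verifies (2).

**Separation.** Any function of $D$ has the form $f=c_0+c_1D_1+c_2D_2+c_3D_1D_2$. Under $P_{1,j}$,
$$\mathcal Tf=c_0+\frac{c_3}4+\frac{c_1+c_2}2Z_0+\frac{ac_2}2Z_j+\frac{ac_3}4Z_0Z_j .$$
The functions $1,Z_0,Z_j,Z_0Z_j$ are orthonormal, so $\mathcal T$ is injective. A weak error below $a/6$ forces $|c_1+c_2-1|<1/3$ and $|c_2|<1/3$. Under $P_{2,j}$, it forces $|c_1|<1/3$. These three inequalities are incompatible. So no $f$ has error below $a/6$ under both distributions.

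**Indistinguishability.** The law of $(Y,Z)$ is the same throughout the family. Let $X$ collect the outcomes, the column $Z_0$, the external randomness and the auxiliary sample. The sample columns $Z^{(1)},\dots,Z^{(p)}$ are independent of each other and of $X$. So their mutual informations with $(X,\Phi)$ satisfy
$$\sum_{j=1}^p\operatorname{MI}\big(Z^{(j)};(X,\Phi)\big)\le\operatorname{MI}\big((Z^{(1)},\dots,Z^{(p)});\Phi\mid X\big)\le m\log2 .$$
Choose $j$ whose term is at most $1/100$. By Pinsker's inequality, the law of $(X,\Phi,Z^{(j)})$ is within total variation $0.08$ of the law under which $Z^{(j)}$ is independent of $(X,\Phi)$.

Generate $D$ from this product law using either of the two treatment rules. In both cases, given $(X,\Phi)$, all treatment values are independent and have mean $Z_0/2$ in their own observation. Hence the laws of $(X,\Phi,D)$ under $P_{1,j}$ and $P_{2,j}$ are within total variation $0.16$.

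The estimate is a function of $(X,\Phi,D)$, and the two success events are disjoint. Their probabilities therefore sum to at most $1.16$. One of the two failure probabilities is at least $0.42$. □

### B.6 Proof of Theorem 4

**Part (a).** By scaling and density, it suffices to take $h\in\operatorname{conv}\mathcal B$. Let $v=\phi^\top\beta$ be the least squares fit of $h$ on the first sample. Then $\|v\|_n\le1$, and Cauchy–Schwarz gives $v(z)^2\le\phi(z)^\top\Sigma^{-1}\phi(z)$. Hence
$$(\chi v-h)^2\le\min\{(v-h)^2,4\sqrt n\}+(1-\chi).$$
The first-sample average of $\phi^\top\Sigma^{-1}\phi$ is $k$. So the average of $1-\chi$ is at most $k/\sqrt n$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). If a class of sets has at most $G$ traces on any $2n$ points, then with probability at least $1-\eta$ every set $E$ in the class satisfies
$$\mathbb P(E)\le2\mathbb P_n(E)+4\log(4G/\eta)/n .$$
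Let $\phi$ range over all $k$-tuples of trees. There are at most $N^k$ restrictions, and for each we apply Sauer's lemma to halfspaces. The sets $\{|\phi^\top\beta-h|>t\}$, indexed also by $\beta$ and $t$, have $\log G\le Ck\ell$. The sets $\{\phi^\top Q\phi>\sqrt n\}$, indexed also by the matrix $Q$, have $\log G\le Ck^2\ell$. If $k=0$, read $k$ as 1 in these bounds.

Take $\eta=n^{-2}$ and a union bound over $k\le n$. Integrate the bound for the first class over $t^2\in[0,4\sqrt n]$. With probability tending to one,
$$\|\chi v-h\|_Z^2\le2\|h-P_Vh\|_n^2+C\frac{k\ell}{\sqrt n}+C\frac{k^2\ell}n .$$
The first term is $O_p(\rho_n)$ by Theorem 1(a). Proposition 2 gives $k=O_p(n\delta_n^2)$. So all three terms vanish.

**Part (b).** From now on, sample quantities refer to the second sample, and $P$ projects onto the columns of $\tilde\phi$. For $h\in\mathcal S$, the mean of $\|h-Ph\|_n^2$ given the first sample is at most $\min_\beta\|h-\tilde\phi^\top\beta\|_Z^2$. So (a) gives
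$$\|h-Ph\|_n\to_p0. \tag{11}$$
Repeat the proof of Theorem 2(a), using (11) in place of Theorem 1(a) and the single-subspace case of Lemma 4.

**Part (c).** Work entry by entry, and write $\psi=\pi+e$. Condition on the first sample and on the second-sample instruments. Then $P$ is fixed and has rank at most $k$. The vectors $e$ and $\epsilon$ each have independent, centered entries with bounded variances. So $\|Pe\|_n^2$ and $\|P\epsilon\|_n^2$ are $O_p(k/n)$. Together with (11), this shows that the Gram matrix of $P\psi$ converges to $\Gamma$. Finally,
$$\sqrt n\langle P\psi,\epsilon\rangle_n=\sqrt n\langle\pi,\epsilon\rangle_n-\sqrt n\langle\pi-P\pi,\epsilon\rangle_n+\sqrt n\langle Pe,P\epsilon\rangle_n .$$
The second term has conditional mean zero and conditional variance at most $C\|\pi-P\pi\|_n^2=o_p(1)$. The third term is $O_p(k/\sqrt n)=O_p(\sqrt n\,\delta_n^2)=o_p(1)$. Multiplying by the inverse Gram matrix gives the expansion. □
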